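# Gaussian Parametric Correlations of Eigenvalues at a General Hard Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyson's Brownian motion on the half-line, reflected at the origin and started in equilibrium, is studied for every $\beta>0$. The confining potential is continuous and presses the levels against the origin. There it is either regular or has a cusp $x^\alpha$ with $0<\alpha\le 1/2$. We prove that on every mesoscopic scale at this edge the linear statistics converge to a Gaussian process. Its covariance depends only on $\beta$ and on the exponent of the level density $x^{\alpha-1}$, and is found explicitly as a Laplace transform. For $\alpha=1/2$ this proves, with a sign corrected, a formula that Eriksen and Chen derived in a linearized hydrodynamical approximation. Each $\alpha<1/2$ gives a new law, in which the limiting conductance correlation decays as $t^{-1/(2-\alpha)}$ with an explicit amplitude.

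## 1 Introduction.

Consider levels $0<x_1<\dots<x_N$ with joint density proportional to $e^{-\beta W}$, where $\beta>0$ and
$$W=-\sum_{i<j}\ln|x_i-x_j|+\sum_i u(x_i).\tag{1}$$
Such ensembles model the transmission eigenvalues of a disordered conductor, whose conductance is $\sum_i(1+x_i)^{-1}$. For $u(x)=x^\gamma$ the level density diverges at the origin. It behaves like $x^{-1/2}$ if $\gamma>1/2$, like $x^{-1/2}\ln(1/x)$ if $\gamma=1/2$, and like $x^{\gamma-1}$ if $\gamma<1/2$.

In Dyson's model [2] the response to an external parameter is described by
$$dx_i=-\partial_iW\,d\tau+\sqrt{2/\beta}\,dB_i,\tag{2}$$
with reflection at the boundary of the ordered chamber. We give (2) its usual meaning as the stationary diffusion whose Dirichlet form is the closure of $\beta^{-1}\mathbb E|\nabla F|^2$, $F\in C_c^\infty(\mathbb R^N)$. This definition needs only continuity of $u$ on $(0,\infty)$.

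Beenakker and Rejaei [3] used (2) to obtain parametric correlations in the bulk. Eriksen and Chen [1] treated a hard edge with density proportional to $x^{-1/2}$. They replaced (2) by the case $\alpha=1/2$ of the linearized hydrodynamical equation
$$\partial_t\rho(x,t)=-\partial_x\Big(x^{\alpha-1}\,{\rm P}\!\int_0^\infty\frac{\rho(y,t)}{x-y}\,dy\Big),\tag{3}$$
and expressed the two-time covariance of linear statistics through the Bessel function $J_{1/3}$. The passage from (2) to (3) was an approximation.

On the line or the circle, Gaussian limits for (2) have since been proved on the global scale [6, 7], and on mesoscopic scales in the bulk and at a soft edge [8]. A recent hydrodynamical treatment of polynomial potentials is [9]. None of these has a wall. The exactly solvable hard edge dynamics [4, 5] are of Laguerre type, and are different processes from (2). At equal times, central limit theorems for general $\beta$ are known on the global scale [10] and on mesoscopic scales in the bulk [11]. We know of no earlier proof of the formula of [1] for any $\beta$ or potential, and of no earlier solution of (3) for $0<\alpha<1/2$.

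We work with the $N$-level process itself. Let
$$u(x)=NV(x)-\nu\ln x,\qquad \beta\nu>-1,$$
where $V$ is continuous on $[0,\infty)$, is $C^2$ on some interval $(0,\delta)$, and satisfies $V(x)/\ln x\to\infty$ at infinity. Let $\mu$ be the probability measure on $[0,\infty)$ minimizing $\int V d\mu-\frac12\iint\ln|x-y|\,d\mu\, d\mu$. We assume that the edge is hard:
$$\liminf_{x\to0}\ \mu[0,x]/\sqrt x>0.\tag{4}$$
Away from the origin nothing more is required. In particular $V$ need not be convex, and $\mu$ may have several cuts or critical points.

We allow three behaviours as $x\to0$. In each, $n$ measures the number of levels within a distance $\ell=\ell_N$ of the wall.

* **(I) Regular edge.** $|xV'|+|x^2V''|=O(x^\gamma)$ for some $\gamma>1/2$. Put $\alpha=1/2$ and $n=ND\sqrt\ell$, where $D=\lim_{w\to0}\frac{\sqrt w}{\pi}\int\frac{d\mu(x)}{x+w}$. The limit exists and is positive (Appendix A). It is the coefficient in the density $D/\sqrt x$.
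* **(II) Marginal cusp.** $V=c\sqrt x+V_1$ with $c>0$ and $|xV_1'|+|x^2V_1''|=o(\sqrt x)$. Put $\alpha=1/2$ and $n=\frac{c}{2\pi^2}N\sqrt\ell\,\ln(1/\ell)$.
* **(III) Strong cusp.** $V=cx^\alpha+V_1$ with $c>0$, $0<\alpha<1/2$ and $|xV_1'|+|x^2V_1''|=o(x^\alpha)$. Put $n=\frac{c\alpha\tan\pi\alpha}{\pi}N\ell^\alpha$.

Every power $V=x^\gamma$, $\gamma>0$, is covered. Outside Appendix A we measure $x$ in units of $\ell$ and put $\tau=\ell^2t/n$. Let $u_N$ be the potential and $\sigma_N=\mathbb E\sum_i\delta_{x_i}$ the mean density in these units.

**Proposition 1.** *In cases (I)–(III), let $\ell\to0$ and $n\to\infty$. Then*

* **(H1)** $\displaystyle\frac1n\int\frac{w}{x+w}\,d\sigma_N(x)\to\int_0^\infty\frac{w\,x^{\alpha-1}}{x+w}\,dx=\frac{\pi w^\alpha}{\sin\pi\alpha}$ *for every $w>0$;*
* **(H2)** $u_N'/n\to\pi\cot(\pi\alpha)\,x^{\alpha-1}$ *in $C^1$ on compact subsets of $(0,\infty)$.*

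This is proved in Appendix A. Sections 2–4 use only (H1), (H2) and $n\to\infty$. They apply to any $\alpha\in(0,1)$ and any continuous $u_N$ on $(0,\infty)$ for which $e^{-\beta W}$ is integrable. We write
$$z=2-\alpha .$$

Section 2 shows that the linearization becomes exact. Section 3 solves the linear equation and proves the main result, Theorem 7: under these hypotheses the linear statistics tend to a Gaussian process with the covariance (16). Section 4 gives the long time behaviour of this limit and treats the conductance.

The use of loop equations goes back to Johansson [10]. The action of the generator on linear statistics was used for equal time limit theorems in [12]. The diagonalization by a Mellin multiplier follows the spectral theory of self-similar processes [13, 14], and a ratio of double sine functions of the same type as ours appears in [13, Theorem 3].

## 2 Linearization.

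Let $\mathcal T$ be the space of real $f\in C^1(0,\infty)$, modulo constants, with
$$|f|_*:=\sum_{j\in\mathbb Z}\ \sup_{e^j\le x\le e^{j+1}}|xf'(x)|<\infty .$$
These functions are bounded. If $f$ is a $C^1$ function of $T=1/(1+x)\in[0,1]$, then $|f|_*\le C\sup|df/dT|$. Put
$$X_f=\sum_if(x_i)-\int f\,d\sigma_N ,$$
and write $X_f(t)$ for its value at time $t$. We need the following auxiliary bound, proved in Appendix B.

**Lemma 2.** *For $1\le q<\infty$, $\ \|X_f\|_{L^q}\le C_{q,\beta}|f|_*$.*

We first describe the limiting objects. Define
$$\phi_f(s)=e^sf'(e^s),\qquad \Phi_f(p)=\int_0^\infty f'(x)x^{-p}dx,\qquad\omega(p)=\pi p\cot\pi p .$$
Thus $\Phi_f(ik)$ is the Fourier transform of $\phi_f$, and $\omega(ik)=\pi k\coth\pi k\asymp1+|k|$. The equal time covariance will be
$$(f,g):=\frac1{2\pi\beta}\int_{\mathbb R}\frac{\Phi_f(ik)\Phi_g(-ik)}{\omega(ik)}\,dk=\frac1{\beta\pi^2}\iint f'(x)g'(y)\ln\left|\frac{\sqrt x+\sqrt y}{\sqrt x-\sqrt y}\right|dx\,dy .\tag{5}$$
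The two forms agree because $\ln\coth(|s|/4)$ has Fourier transform $\pi\tanh(\pi k)/k$. The corresponding norm satisfies $\|f\|\le C|f|_*$. Let $\mathcal H$ be the completion of $\mathcal T$ in this norm. The map $f\mapsto\phi_f$ identifies $\mathcal H$ with the Sobolev space $H^{-1/2}(\mathbb R)$.

On $\mathcal C=\{g:g'\in C_c^\infty(0,\infty)\}$ define
$$Ag(x)={\rm P}\!\int_0^\infty\frac{y^{\alpha-1}g'(y)}{x-y}\,dy .$$
Formally, $-A$ is the transpose of the operator in (3). We shall use the standard integral
$${\rm P}\!\int_0^\infty\frac{y^p\,dy}{x-y}=\pi\cot(\pi p)\,x^p,\qquad-1<\Re p<0 .\tag{6}$$

**Lemma 3.** *For $g\in\mathcal C$ and $f\in\mathcal T$,*
$$\Phi_{Ag}(p)=\omega(p)\Phi_g(p+z)\quad(p\in i\mathbb R),\qquad(f,Ag)=\frac1\beta\int_0^\infty f'g'\,x^{\alpha-1}dx.\tag{7}$$
*Both $\mathcal C$ and $A\mathcal C$ are dense subspaces of $(\mathcal T,|\cdot|_*)$. The operator $A$ on $\mathcal C$ is nonnegative and essentially self-adjoint in $\mathcal H$.*

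*Proof.* By Mellin inversion,
$$y^{\alpha-1}g'(y)=\frac1{2\pi i}\int_{\Re p=-1/2}\Phi_g(p+z)\,y^p\,dp,$$
where $\Phi_g$ is entire and decays rapidly in vertical strips. Apply (6), then $x\,d/dx$, and move the contour to $i\mathbb R$. This gives the first identity in (7). Plancherel's theorem gives the second, so $A$ is symmetric and nonnegative.

The first identity says that $\phi_{Ag}$ is the image of $e^{-zs}\phi_g$ under the Fourier multiplier $\omega(ik)$. This multiplier is an automorphism of the Schwartz space, and $e^{-zs}\phi_g$ ranges over its dense subspace $C_c^\infty(\mathbb R)$. The Schwartz space embeds continuously and densely in $\mathcal T$ through $\phi_f\mapsto f$. This proves the density statements.

By (7), the domain of $A^*$ consists of those $\phi\in H^{-1/2}$ for which $e^{-zs}\phi\in H^{1/2}$. Its graph norm is equivalent to $\|\phi\|_{H^{-1/2}}+\|e^{-zs}\phi\|_{H^{1/2}}$. Multiplication by a smooth cutoff $\chi(s/R)$ tends strongly to the identity in $H^{\pm1/2}$ as $R\to\infty$. So the compactly supported elements are dense in this domain. They belong to $H^{1/2}$, and mollification approximates them in graph norm by elements of $C_c^\infty$. Hence $A^*$ is the closure of $A$. ∎

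We write $A$ also for the closure. Essential self-adjointness settles the boundary condition: the limit is determined by statistics that are constant near the wall, and these do not feel the reflection.

Let $L$ be the generator of the rescaled process and $P_t=e^{tL}$. The Dirichlet form is $(\beta n)^{-1}\mathbb E|\nabla F|^2$. For $g\in\mathcal C$ put
$$\xi=g',\qquad\xi[x,y]=\frac{\xi(x)-\xi(y)}{x-y},\qquad\Theta_g=\frac1{\beta n}\sum_i\xi(x_i)^2,$$
with $\xi[x,x]=\xi'(x)$. For large $N$, integration by parts shows that $X_g$ and $e^{iX_g}$ lie in the domain of $L$, with
$$-LX_g=\frac1n\sum_i\Big(u_N'\xi+\big(\tfrac12-\tfrac1\beta\big)\xi'\Big)(x_i)-\frac1{2n}\sum_{i,j}\xi[x_i,x_j],\tag{8}$$
$$Le^{iX_g}=(iLX_g-\Theta_g)e^{iX_g}.\tag{9}$$
There are no boundary terms, since the density vanishes at collisions and $\xi$ vanishes near $0$.

**Proposition 4.** *Assume (H1), (H2) and $n\to\infty$. For $g\in\mathcal C$,*
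$$LX_g+X_{Ag}\to0\quad\text{and}\quad\Theta_g\to(g,Ag)\qquad\text{in }L^2 .$$
*For all $f,g\in\mathcal T$ we have $\mathbb EX_fX_g\to(f,g)$.*

*Proof.* First, (H1) implies
$$\frac{\sigma_N(dx)}{n(1+x)}\longrightarrow\frac{x^{\alpha-1}dx}{1+x}\quad\text{weakly on }[0,\infty].\tag{10}$$
Indeed the masses are bounded, and any limit point integrates $(1+x)/(w+x)$ to $\pi w^{\alpha-1}/\sin\pi\alpha$. Letting $w\to\infty$ excludes an atom at infinity. Uniqueness of the Stieltjes transform then identifies the limit. The claim about $\Theta_g$ follows from (10), (7) and Lemma 2.

Let $\rho=\sum_i\delta_{x_i}-\sigma_N$ and $Q=\iint\xi[x,y]\,d\rho\,d\rho$. Since (8) has mean zero,
$$-LX_g=X_{f_N}-\frac{Q-\mathbb EQ}{2n},$$
where
$$f_N(x)=\frac1n\Big(u_N'(x)\xi(x)+\big(\tfrac12-\tfrac1\beta\big)\xi'(x)-\int\xi[x,y]\,d\sigma_N(y)\Big).$$
Put $T=1/(1+x)$, $T'=1/(1+y)$ and $\tilde\xi(T)=\xi(x)$. Then
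$$\xi[x,y]=-TT'\,\tilde\xi[T,T'],$$
and $\tilde\xi[T,T']$ is smooth on $[0,1]^2$. By (10), the integral term of $f_N$ therefore converges in $C^1[0,1]$ as a function of $T$. The other terms converge by (H2). By (6) the limit of $f_N$ is
$$\pi\cot(\pi\alpha)x^{\alpha-1}\xi(x)-\int_0^\infty\xi[x,y]\,y^{\alpha-1}dy=Ag(x).$$
So $|f_N-Ag|_*\to0$, and Lemma 2 gives $X_{f_N}-X_{Ag}\to0$ in $L^2$.

To bound $Q$, extend $TT'\tilde\xi[T,T']$ to a smooth periodic function and expand it in a double Fourier series. The coefficients $c_{jk}$ decay rapidly. Hölder's inequality and Lemma 2 with $q=4$ give
$$\|Q\|_{L^2}\le C\sum_{j,k}|jk\,c_{jk}|<\infty,$$
uniformly in $N$. The nonlinear term is thus $O(1/n)$ in $L^2$, which proves the first claim.

Finally, for $f,g\in\mathcal C$,
$$\mathbb EX_fX_{Ag}=-\mathbb EX_fLX_g+o(1)=\frac1{\beta n}\int f'g'\,d\sigma_N+o(1)\to(f,Ag).$$
The last claim follows from Lemma 2 and the density of $\mathcal C$ and $A\mathcal C$ in $\mathcal T$. ∎

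## 3 Hard edge correlations.

By (7), diagonalizing $A$ amounts to solving a difference equation of step $z$. Let $S$ be the double sine function with periods $1$ and $z$. We use the following properties [13, Section 1.2 and Appendix A]. The function $S$ is meromorphic. It has no zeros or poles in $0<\Re p<1+z$ and is positive on the real points of that strip. It satisfies
$$S(p+1)=\frac{S(p)}{2\sin(\pi p/z)},\qquad S(p+z)=\frac{S(p)}{2\sin\pi p},\qquad S(p)S(1+z-p)=1 .$$
As $|k|\to\infty$, $|S(a+ik)|\sim e^{\pi|k|(1+z-2a)/2z}$, locally uniformly in $a$.

These relations give $S(1)=\sqrt z$, $S(\frac12)=\sqrt2$, and
$$S(p)S(-p)=-4\sin\pi p\,\sin(\pi p/z),\qquad S(\tfrac12+p)S(\tfrac12-p)=2\cos\pi p .$$
Define
$$m(p)=\frac{(\pi z)^{p/z}}{\pi\sqrt{2z}}\;\Gamma\Big(\frac pz\Big)\frac{S(p)}{S(p+\frac12)} .\tag{11}$$
Using also the reflection formula and Stirling's formula for $\Gamma$, we find $m(0)=1$ and
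$$m(p+z)=\omega(p)m(p),\qquad m(p)m(-p)=\frac1{\omega(p)},\qquad|m(a+ik)|\asymp|k|^{a/z-1/2}\ \ (|k|\to\infty).\tag{12}$$
In the strip $-1<\Re p<z+\frac12$, the function $m$ has no zeros, and its only singularity is a simple pole at $p=-\frac12$.

The amplitude of $f$ in the mode with decay rate $\lambda$ is
$$\hat f(\lambda)=\frac1{2\pi i}\int_{i\mathbb R}m(p)\,\Phi_f(p)\,\lambda^{-p/z}\,dp,\tag{13}$$
understood in general as an $L^2$ Fourier integral.

**Proposition 5.** *The map $f\mapsto\hat f$ is unitary from $\mathcal H$ onto $L^2\big((0,\infty),\frac{d\lambda}{\beta z\lambda}\big)$. It carries $A$ into multiplication by $\lambda$.*

*Proof.* By (12), $|m(ik)|^2=1/\omega(ik)$. Unitarity follows from (5) and Plancherel's theorem. For $g\in\mathcal C$, (7) and (12) give
$$\widehat{Ag}(\lambda)=\frac1{2\pi i}\int_{i\mathbb R}m(p+z)\Phi_g(p+z)\lambda^{-p/z}dp=\lambda\hat g(\lambda).$$
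The contour shift is allowed because $m$ is holomorphic and polynomially bounded in $0\le\Re p\le z$. Multiplication by $\lambda$ thus defines a self-adjoint extension of $A|_{\mathcal C}$. By Lemma 3 there is only one. ∎

In particular $e^{-tA}f\to0$ as $t\to\infty$. We now return to the $N$-level process. Put $v_t(f)=\|f\|^2-\|e^{-tA}f\|^2$.

**Proposition 6.** *Assume (H1), (H2) and $n\to\infty$. For $f,g\in\mathcal T$ and $t\ge0$,*
$$\limsup_{N\to\infty}\big\|P_te^{iX_f}-e^{-v_t(f)/2}e^{iX_g}\big\|_{L^2}\le\|e^{-tA}f-g\| .\tag{14}$$

*Proof.* By Proposition 4, $\limsup\|e^{iX_{f_1}}-e^{iX_{f_2}}\|_{L^2}\le\|f_1-f_2\|$ for $f_1,f_2\in\mathcal T$. Since $P_t$ is a contraction, we may assume $f\in\mathcal C$.

The path $f_s=e^{-(t-s)A}f$, $0\le s\le t$, is continuous in the graph norm and satisfies $\dot f_s=Af_s$. Fix $\epsilon>0$. Take a fine partition of $[0,t]$, approximate $f_s$ at its points in graph norm by elements of $\mathcal C$, and interpolate linearly. This gives a piecewise linear path $g_s$ in a finite-dimensional subspace of $\mathcal C$, with $g_t=f$ and
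$$\|g_s-f_s\|+\|Ag_s-Af_s\|+\|\dot g_s-Ag_s\|\le\epsilon .$$
Put $a_s=\exp\big(-\int_s^t(g_r,Ag_r)\,dr\big)\le1$. By (9),
$$\frac d{ds}\Big(a_sP_se^{iX_{g_s}}\Big)=a_sP_s\Big[\Big((g_s,Ag_s)-\Theta_{g_s}+i(LX_{g_s}+X_{Ag_s})+iX_{\dot g_s-Ag_s}\Big)e^{iX_{g_s}}\Big].\tag{15}$$
By Proposition 4 the right side has $L^2$ norm at most $\epsilon+o(1)$. This is uniform in $s$, because the path lies in a fixed finite-dimensional space. Integration gives
$$\limsup_{N\to\infty}\|P_te^{iX_f}-a_0e^{iX_{g_0}}\|_{L^2}\le t\epsilon .$$
As $\epsilon\to0$ we have $g_0\to e^{-tA}f$ in $\mathcal H$, and $a_0\to\exp\big(-\int_0^t(f_s,Af_s)ds\big)=e^{-v_t(f)/2}$. This proves (14). ∎

**Theorem 7.** *Let $\beta>0$ and start the process in equilibrium. Let the potential be of type (I), (II) or (III), under the standing assumptions of Section 1, and let $\ell\to0$, $n\to\infty$. More generally, assume (H1) and (H2) with $n\to\infty$ for some $\alpha\in(0,1)$.*

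*Then any finitely many of the variables $X_f(t)$, $f\in\mathcal T$, $t\ge0$, converge in law and in all joint moments to centred Gaussian variables. Their covariance is given by*
$$\boxed{\ \lim_{N\to\infty}\mathbb E\,X_f(t)X_g(0)=\frac1{\beta(2-\alpha)}\int_0^\infty e^{-\lambda t}\,\hat f(\lambda)\,\hat g(\lambda)\,\frac{d\lambda}\lambda\ }\tag{16}$$
*with $\hat f,\hat g$ defined by (11) and (13). The limit (16) is uniform in $t\in[0,\infty)$. If also $(1+x)f'(x)^2$ is bounded, then $X_f(\cdot)$ converges in law in $C[0,t_0]$ for every $t_0$.*

*Proof.* By Proposition 5 the right side of (16) is $(f,e^{-tA}g)$. For $t_1<\dots<t_k$ put
$$\Omega(f_1,\dots,f_k)=\sum_{j,l}(f_j,e^{-|t_j-t_l|A}f_l).$$
We show by induction on $k$ that $\mathbb E\exp\big(i\sum_jX_{f_j}(t_j)\big)\to e^{-\Omega/2}$.

For $k=1$, use stationarity, take $g=0$ in (14), and let $t\to\infty$.

For $k>1$, let $t=t_k-t_{k-1}$. By the Markov property and (14), the factor $e^{iX_{f_k}(t_k)}$ may be replaced by $e^{-v_t(f_k)/2}e^{iX_g(t_{k-1})}$, for any $g\in\mathcal T$. The asymptotic error is at most $\|e^{-tA}f_k-g\|$. Apply the induction hypothesis and let $g\to e^{-tA}f_k$ in $\mathcal H$. The step is completed by the identity
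$$\Omega(f_1,\dots,f_k)=v_t(f_k)+\Omega(f_1,\dots,f_{k-2},\,f_{k-1}+e^{-tA}f_k).$$

Moments converge by Lemma 2. The functions $t\mapsto\mathbb E X_fP_tX_f$ are nonnegative and nonincreasing, and their limit is continuous and vanishes at infinity. They therefore converge uniformly. Polarization gives the same for (16).

For the last statement we use the Lyons–Zheng decomposition [15, Section 5.7]. It writes an increment of $X_f$ as half the sum of a forward and a backward martingale increment, each with bracket $2\int\Theta_f\,ds$. Here $\Theta_f\le Cn^{-1}\sum_i(1+x_i)^{-1}$, which is bounded in $L^2$ by (H1) and Lemma 2. The Burkholder–Davis–Gundy inequality gives $\mathbb E|X_f(t)-X_f(s)|^4\le C|t-s|^2$. Tightness follows from Kolmogorov's criterion. ∎

The number of levels in the window has to diverge. If the mean of $\sum_i(1+x_i)^{-1}$ stays bounded, the centred sum is bounded below and has no nondegenerate Gaussian limit.

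We now recover the formula of [1]. For $\alpha=1/2$,
$$m(p)=\frac2\pi\Big(\frac\pi{18}\Big)^{2p/3}\Gamma(2p)\sin(\pi p)\,\frac{\Gamma\big(\frac{2-2p}3\big)}{\Gamma\big(\frac{2+2p}3\big)} .\tag{17}$$
Indeed, the right side is holomorphic in $0\le\Re p\le3/2$, equals $1$ at $p=0$, and satisfies the first and third relations in (12). Its ratio to $m$ is thus periodic, entire and bounded, and so equals $1$.

For $f\in\mathcal C$ let
$$s_f(k)=\int_0^\infty f'(x)\sin(k\sqrt x)\,dx,\qquad I_f(\lambda)=\int_0^\infty s_f(k)\sqrt k\,J_{1/3}\Big(\tfrac23\sqrt{\tfrac\pi{2\lambda}}\,k^{3/2}\Big)dk .$$
Insert the Mellin representation
$$s_f(k)=\frac1{2\pi i}\int2\Gamma(2p)\sin(\pi p)\Phi_f(p)k^{-2p}dp$$
on a line with $3/8<\Re p<1/2$, where the double integral converges absolutely. Weber's integral
$$\int_0^\infty s^{-4p/3}J_{1/3}(s)\,ds=2^{-4p/3}\,\Gamma\big(\tfrac{2-2p}3\big)\big/\Gamma\big(\tfrac{2+2p}3\big)$$
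and (17) then give $I_f=\sqrt{2\pi\lambda}\,\hat f$. So the right side of (16) becomes
$$\frac1{3\pi\beta}\int_0^\infty e^{-\lambda t}I_f(\lambda)I_g(\lambda)\frac{d\lambda}{\lambda^2}.$$
This is the result of Eriksen and Chen, except that their twice integrated correlator is printed with the opposite overall sign.

## 4 Long times and the variance of $\frac1{1+x}$.

Write $C_t(f,g)$ for the limit (16). Its decay is governed by the pole of $m$ at $p=-\frac12$.

**Corollary 8.** *Let $f,g\in\mathcal T$ satisfy $\int_0^\infty(f'^2+g'^2)x^{2q+1}dx<\infty$ for some $q\in(\frac12,1)$. Put $\kappa(f)=\int_0^\infty f'(x)\sqrt x\,dx$. Then, as $t\to\infty$,*
$$C_t(f,g)=\frac{4z}{\beta\pi^2}\,\frac{\Gamma(\frac1z)}{\Gamma(\frac1{2z})^2}\,\frac{\kappa(f)\kappa(g)}{(\pi zt)^{1/z}}+O\big(t^{-(q+1/2)/z}\big).\tag{18}$$

*Proof.* By (11), $m(\frac12)=(\pi z)^{\frac1{2z}-1}\Gamma(\frac1{2z})$. The second relation in (12) shows that the residue of $m$ at $-\frac12$ is
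$$r=\frac2{\pi^2m(\frac12)} .$$
For $f\in\mathcal C$, move the contour in (13) to $\Re p=-q$. By (12), $m$ is square integrable on this line. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\big|\hat f(\lambda)-r\kappa(f)\lambda^{\frac1{2z}}\big|\le C\lambda^{q/z}\,\|e^{qs}\phi_f\|_{L^2},\qquad\lambda>0 .$$
This extends, for almost every $\lambda$, to the stated $f$ by approximating $\phi_f$ in $L^2\big((1+e^{2qs})ds\big)$. Substitution in (16) gives the leading term $(\beta z)^{-1}r^2\kappa(f)\kappa(g)\Gamma(1/z)\,t^{-1/z}$ and the stated error. ∎

For the conductance take $f(x)=1/(1+x)$, to which all of Theorem 7 and Corollary 8 apply. Here $\Phi_f(p)=-\pi p/\sin\pi p$ and $\kappa(f)=-\pi/2$. At equal times (5) gives
$$C_0(f,f)=\frac1{2\pi\beta}\int_{\mathbb R}\frac{2\pi k}{\sinh2\pi k}\,dk=\frac1{8\beta}$$
for every $\alpha$. At long times
$$C_t(f,f)\sim\frac{2-\alpha}{\beta}\;\frac{\Gamma\big(\frac1{2-\alpha}\big)}{\Gamma\big(\frac1{4-2\alpha}\big)^2}\;\big(\pi(2-\alpha)\,t\big)^{-\frac1{2-\alpha}} .$$
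For $\alpha=1/2$ and $\beta=2$ this is approximately $0.050346\,t^{-2/3}$, the leading term found in [1]. Thus all these hard edges have the same equal time fluctuations, but their parametric correlations distinguish them.

## Appendix A. Check of the hypotheses.

We prove Proposition 1. Condition (H2) follows by differentiating $u_N(x)=NV(\ell x)-\nu\ln x$. For (H1) we return to the original units.

We use the classical law of large numbers: $N^{-1}\sum_i\delta_{x_i}\to\mu$ weakly in probability. See [16, Section 2.6]; the half-line and the fixed factor $x^{\beta\nu}$ do not affect the proof.

We also use the Ullman density [17]. For the potential $cx^\gamma$ the equilibrium density is
$$\frac{c\gamma}{\pi B(\gamma,\frac12)}\int_x^b\frac{y^{\gamma-1}\,dy}{\sqrt{x(y-x)}},\qquad0<x<b,\tag{19}$$
where $b$ is fixed by the total mass. Indeed, this mixture of arcsine laws exerts the force $c\gamma x^{\gamma-1}$ on $(0,b)$ and a smaller force beyond $b$. In particular (4) holds for all pure powers.

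**The loop equation.** Let $\mu_N=N^{-1}\mathbb E\sum_i\delta_{x_i}$ and
$$G_N(w)=\int\frac w{x+w}\,d\mu_N(x),\qquad G(w)=\int\frac w{x+w}\,d\mu(x).$$
We must show that $(N/n)G_N(w\ell)\to\pi w^\alpha/\sin\pi\alpha$.

Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ near $0$ and supported in a small part of $[0,\delta)$. For $0<w\le1$ put
$$\xi=\frac{\chi x}{x+w},\qquad\eta=\frac{(1-\chi)x}{x+w}.$$
Since $\xi(0)=0$ and $\beta\nu>-1$, integration by parts gives
$$\mathbb E\sum_{i,j}\xi[x_i,x_j]=\mathbb E\sum_i\Big(2NV'\xi-\frac{2\nu\xi}x+\big(1-\tfrac2\beta\big)\xi'\Big)(x_i).$$
Here $\xi[x,y]=\frac w{(x+w)(y+w)}-\eta[x,y]$ and $|\xi/x|+|\xi'|\le C/(x+w)$. By Lemma 2 the variance of $\sum_iw/(x_i+w)$ is bounded uniformly in $w$. Hence
$$G_N(w)^2=w\psi_N(w)+O\big(G_N(w)/N+N^{-2}\big),$$
where
$$\psi_N(w)=2\int\frac{\chi\,xV'}{x+w}\,d\mu_N+R_N(w),\qquad R_N=N^{-2}\,\mathbb E\sum_{i,j}\eta[x_i,x_j].\tag{20}$$
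Both $R_N$ and $R_N'$ are bounded uniformly in $N$ and $w\le1$. It follows that $\psi_N(w)\to G(w)^2/w$ for fixed $w$. Writing $\psi^+=\max(\psi,0)$, we also get, uniformly in $w\le1$,
$$G_N(w)=\sqrt{w\psi_N^+(w)}+O(1/N).\tag{21}$$
If $|xV'|\le Cx^\gamma$ near $0$, with $0<\gamma\le1$, then differentiation of (20) gives
$$|w\psi_N'(w)|\le Cw^{\gamma-1}G_N(w)+Cw .\tag{22}$$

**Case (I).** We may take $\gamma\le1$. For $w\ge N^{-2}$, (21) and (22) give
$$\Big|\frac d{dw}\sqrt{1+\psi_N^+}\Big|\le Cw^{\gamma-3/2}.$$
So $\sqrt{1+\psi_N^+}$ varies by at most $C\epsilon^{\gamma-1/2}$ on $[N^{-2},\epsilon]$. Let $N\to\infty$ and then $\epsilon\to0$. This shows that $\pi D=\lim_{w\to0}G(w)/\sqrt w$ exists, and it is positive by (4). It also shows that $G_N(w\ell)/\sqrt{w\ell}\to\pi D$ when $\ell\to0$ and $N\sqrt\ell\to\infty$. This is (H1).

**Case (II).** Choose $\chi$ so that $\chi V'\ge0$. Then $\psi_N'\le C$. By (4), $\int x^{-1/2}d\mu=\infty$, so (20) shows that $\lim_N\psi_N(\epsilon)\to\infty$ as $\epsilon\to0$. Therefore $y_N(r):=\sqrt{\psi_N^+(r)}\to\infty$ whenever $N\to\infty$ and $r\to0$.

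Consider any sequence with $r\to0$ and $NG_N(r)\to\infty$. For $w$ in a compact subset of $(0,\infty)$ we have $G_N(wr)\asymp G_N(r)$. So (21) gives $G_N(wr)\sim\sqrt{wr}\,y_N(wr)$, and (22) gives $|r\,y_N'(wr)|\le C$. Hence $y_N(wr)/y_N(r)\to1$, that is,
$$G_N(wr)/G_N(r)\to\sqrt w.$$
Thus (H1) and (10) hold on the scale $r$, with $NG_N(r)/\pi$ in place of $n$.

It remains to identify this normalization. Differentiating (20) and using (10),
$$-r\psi_N'(r)\sim\frac{c\,G_N(r)}{\pi\sqrt r}\int_0^\infty\frac{dx}{(1+x)^2},\qquad\text{so}\qquad-r\,y_N'(r)\to\frac c{2\pi}.$$
This holds along every such sequence. So for each small $\theta>0$ there are $\epsilon$ and $K$ such that $|r\,y_N'(r)+c/2\pi|\le\theta$ for large $N$ and $r_0\le r\le\epsilon$, where $r_0$ solves $NG_N(r_0)=K$. Note that $r_0\to0$. Integration gives
$$y_N(r)=\Big(\frac c{2\pi}+O(\theta)\Big)\ln\frac1r+O_\epsilon(1),\qquad r_0\le r\le\epsilon .$$
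At $r=r_0$ this and (21) show that $N\sqrt{r_0}\ln(1/r_0)$ is bounded. Since $n\to\infty$, eventually $\ell>r_0$. Taking $r=\ell$ and then $\theta\to0$ gives $NG_N(\ell)\sim\pi n$, as required.

**Case (III).** The proof has three steps.

*Upper bound.* Let $K_N=\sup_{w\ge N^{-1/\alpha}}G_N(w)/w^\alpha$, which is finite. We have $\mu_N[0,w]\le2G_N(w)$. For $N^{-1/\alpha}\le w\le1$, a dyadic decomposition of (20) gives
$$\psi_N(w)\le C+C\sum_{j\ge0}(2^jw)^{\alpha-1}G_N(2^jw)\le C+CK_Nw^{2\alpha-1},$$
because $2\alpha<1$. By (21) and $G_N\le1$, we get $K_N\le C(\sqrt{K_N}+1)$. So $K_N$ is bounded.

Let $\sigma$ be a vague limit point on $[0,\infty)$ of the rescaled measures $\sigma_N/n$. Then $\sigma[0,x]\le Cx^\alpha$. The bound on $K_N$ controls the tails, so we may pass to the limit in (20) and (21). With $H(w)=\int\frac w{x+w}d\sigma$ we obtain
$$H(w)^2=2\pi\cot(\pi\alpha)\,w\int\frac{x^\alpha}{x+w}\,d\sigma(x).\tag{23}$$
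The measure $x^{\alpha-1}dx$ also solves (23), with $H_*(w)=\pi w^\alpha/\sin\pi\alpha$. It suffices to prove that
$$h(x):=\sigma[0,x]-x^\alpha/\alpha$$
vanishes.

*Lower bound.* Fix $0<\theta<1$, and choose $\delta'$ so that $V-\theta cx^\alpha$ is nondecreasing on $[0,\delta']$. Fix $R>0$ and let $M=\lfloor Rn\rfloor=o(N)$. By (4), $x_{M+1}<\delta'$ with probability tending to one.

On this event, condition on $x_{M+1},\dots,x_N$. The density of the lowest $M$ levels is that of the $M$-level ensemble with potential $N\theta cx^\alpha-\nu\ln x$, multiplied for each level by
$$e^{-\beta N(V(x)-\theta cx^\alpha)}\prod_{j>M}(x_j-x)_+^\beta .$$
This factor is nonincreasing in $x$. By the comparison inequality recalled in Appendix B, these levels are stochastically smaller than those of the $M$-level ensemble.

In units of $\ell$, the power term in the potential of that ensemble is $n\theta\pi\cot(\pi\alpha)x^\alpha/\alpha$. By the law of large numbers its mean density divided by $n$ tends to (19), with $\gamma=\alpha$, with $c\gamma$ replaced by $\theta\pi\cot\pi\alpha$, and with mass $R$. As $R\to\infty$, this density increases to
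$$\theta\cot(\pi\alpha)\frac{B(\frac12-\alpha,\frac12)}{B(\alpha,\frac12)}\,x^{\alpha-1}=\theta x^{\alpha-1}.$$
Letting $\theta\to1$ gives $0\le h(x)\le Cx^\alpha$.

*Uniqueness.* Put $k(x,w)=(x^\alpha\cos\pi\alpha-w^\alpha)/(x+w)$. Subtract the two instances of (23) and integrate by parts. This gives
$$0\le(H-H_*)^2=H^2-H_*^2-2H_*(H-H_*)=-\frac{2\pi w}{\sin\pi\alpha}\int_0^\infty h(x)\,\partial_xk(x,w)\,dx .\tag{24}$$
We have $\int_0^\infty w^{-2\alpha}k(x,w)\,dw=-\pi x^{-\alpha}/(2\sin\pi\alpha)$, and therefore
$$\int_0^\infty v^{-2\alpha}\,\partial_xk(1,v)\,dv=\frac{\pi\alpha}{2\sin\pi\alpha}>0 .$$
Moreover $|\partial_xk(1,v)|\le C/(1+v)$ and $\big|e^{\epsilon|\ln x|-\epsilon|\ln xv|}-1\big|\le e^{\epsilon|\ln v|}-1$. Substitute $w=xv$ and use $0<2\alpha<1$. For small $\epsilon>0$ we obtain a constant $c_0>0$ such that
$$\int_0^\infty w^{-2\alpha}e^{-\epsilon|\ln w|}\,\partial_xk(x,w)\,dw\ge c_0\,x^{-\alpha-1}e^{-\epsilon|\ln x|}\qquad\text{for all }x>0.$$
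Integrate (24) against $w^{-2\alpha-1}e^{-\epsilon|\ln w|}dw$. Fubini's theorem applies because $h\le Cx^\alpha$. The result is
$$\int_0^\infty h(x)\,x^{-\alpha-1}e^{-\epsilon|\ln x|}dx\le0.$$
Since $h$ is nonnegative and right-continuous, $h=0$. ∎

## Appendix B. An equal time bound for a linear statistic.

We prove Lemma 2 from the Holley–Preston comparison inequality [18]. It states the following. Let $p_1,p_2$ be probability densities with respect to a product of $\sigma$-finite measures on $\mathbb R^d$, and suppose that
$$p_1(x\wedge y)\,p_2(x\vee y)\ge p_1(x)\,p_2(y)\quad\text{for all }x,y.$$
Then $\int Fp_1\le\int Fp_2$ for every bounded $F$ that is nondecreasing in each coordinate.

The function $\Delta(x)=\prod_{i<j}(x_j-x_i)_+^\beta$ satisfies $\Delta(x\wedge y)\Delta(x\vee y)\ge\Delta(x)\Delta(y)$. This is checked factor by factor, using
$$(t-s)(t'-s')-(t'-s)(t-s')=(t'-t)(s'-s).$$
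So multiplying the one-level weight of an ensemble (1) by a nondecreasing factor moves the levels stochastically to the right. A nonincreasing factor moves them to the left.

Fix $r>0$ and put $T=r/(r+x)$. Since $|x-y|=r|T-T'|/TT'$, the reordered points $0<T_1<\dots<T_N<1$ have density $\Delta(T)\prod_i\varpi(T_i)$ for some weight $\varpi$. Let $\mathbb E^g$ denote expectation after $\varpi$ is multiplied by $e^{g}$. Put $Y=\sum_iT_i$ and $b=\beta/2$.

Consider two systems of $N+1$ ordered points, with density proportional to $\Delta$ and one-point reference measure $\delta_{-1}+\varpi\,dT+\delta_2$. In the first, the lowest point is at $-1$ and the others are in $(0,1)$. In the second, the highest point is at $2$ and the others are in $(0,1)$.

If $x$ is a configuration of the first kind and $y$ one of the second, then $x\wedge y$ is of the first kind and $x\vee y$ is of the second. So the comparison inequality applies to the sum of all $N+1$ points:
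$$-1+\mathbb E^{\beta\ln(1+T)}Y\le\mathbb E^{\beta\ln(2-T)}Y+2 .$$
On $[0,1]$ the derivative of $\beta\ln(1+T)$ is at least $b$, and that of $\beta\ln(2-T)$ is at most $-b$. Two further comparisons give
$$\mathbb E^{bT}Y-\mathbb E^{-bT}Y\le3 .$$

Let $g$ be $1$-Lipschitz in $T$ and let $|\theta|\le b$. Both $\mathbb E^{\theta g}$ and $\mathbb E$ lie stochastically between $\mathbb E^{-bT}$ and $\mathbb E^{bT}$. Following Newman [19], write $\sum_ig(T_i)=F_+-F_-$, where $F_\pm=\frac12\big(Y\pm\sum_ig(T_i)\big)$ are nondecreasing and have sum $Y$. Then
$$|\mathbb E^{\theta g}X_g|\le\sum_\pm\big(\mathbb E^{bT}F_\pm-\mathbb E^{-bT}F_\pm\big)\le3 .$$
Now $\mathbb E^{\theta g}X_g=\frac d{d\theta}\ln\mathbb Ee^{\theta X_g}$. So $\mathbb Ee^{\pm bX_g}\le e^{3b}$, and $\|X_g\|_{L^q}\le C_{q,\beta}$ for every $r$.

Finally, decompose $f\in\mathcal T$ as $\sum_jf_j$, where $f_j'=f'\,\mathbf 1_{[e^j,e^{j+1})}$. With $r=e^j$, the function $f_j$ is Lipschitz in $T$ with constant at most $6\sup_{[e^j,e^{j+1}]}|xf'|$. Summing over $j$ proves Lemma 2. ∎

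## References

1. K. J. Eriksen and Y. Chen, *Universal parametric correlations of eigenvalues of random matrix ensembles*, arXiv:cond-mat/9410050.
2. F. J. Dyson, J. Math. Phys. **3** (1962) 1191.
3. C. W. J. Beenakker and B. Rejaei, arXiv:cond-mat/9310068.
4. A. M. S. Macêdo, arXiv:cond-mat/9404055.
5. P. J. Forrester, T. Nagao and G. Honner, arXiv:cond-mat/9811142.
6. H. Spohn, Markov Process. Related Fields **4** (1998) 649.
7. S. Israelsson, Stochastic Process. Appl. **93** (2001) 25; M. Bender, arXiv:math/0610750.
8. M. Duits and K. Johansson, arXiv:1312.4295; J. Huang and B. Landon, arXiv:1612.06306; A. Adhikari and J. Huang, arXiv:1810.08308.
9. K. Mallick, G. Téllez and F. van Wijland, arXiv:2511.05727.
10. K. Johansson, Duke Math. J. **91** (1998) 151; G. Borot and A. Guionnet, Commun. Math. Phys. **317** (2013) 447.
11. F. Bekerman and A. Lodhia, arXiv:1605.05206; L. Peilen, arXiv:2208.14940.
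12. G. Lambert, M. Ledoux and C. Webb, Ann. Probab. **47** (2019) 2619.
13. A. Kuznetsov and M. Kwaśnicki, *Spectral analysis of stable processes on the positive half-line*, arXiv:1509.06435.
14. P. Patie and R. Sarkar, arXiv:2301.06656.
15. M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., de Gruyter (2011).
16. G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press (2010).
17. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer (1997).
18. C. J. Preston, Commun. Math. Phys. **36** (1974) 233; S. Karlin and Y. Rinott, J. Multivariate Anal. **10** (1980) 467.
19. C. M. Newman, Commun. Math. Phys. **74** (1980) 119.
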